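# Optimal Designs on Lie Groups and Entire Grauert Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression on a compact Lie group, or on any compact homogeneous Riemannian manifold, with the Laplace–Beltrami eigenfunctions of eigenvalue at most $\lambda$ as regression functions. Let $\Lambda(\lambda)$ be the least $L$ such that every $L$-design is $\Phi_p$-optimal. On the circle $\Lambda(\lambda)\sim4\lambda$, since a design has to resolve twice the highest frequency of the model. We ask which invariant metrics obey this rule, and show that they are exactly those with an entire Grauert tube. For these metrics $\Lambda(\lambda)=4\lambda+O(\sqrt\lambda)$. For all others, including every metric with some negative sectional curvature, $\liminf\Lambda(\lambda)/\lambda>4$. We also compute the limit of $\Lambda(\lambda)/\lambda$ for all left-invariant metrics on $\mathrm{SU}(2)$ and $\mathrm{SO}(3)$. It is an unbounded and discontinuous function of the metric.

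## 1. Introduction

Series estimators built from Laplace–Beltrami eigenfunctions are a standard tool when the predictor is a direction or an orientation. Optimal approximate designs on the sphere were found by Dette, Melas and Pepelyshev (2005). Chakraborty, Dette and Kroll (2024) treat compact connected Lie groups. They obtain exact optimal designs from $L$-designs, that is, from finite sets which integrate all eigenfunctions of eigenvalue at most $L$ exactly. For the model containing the eigenvalues up to a sufficiently large $\lambda$, they prove that every $14\lambda$-design is optimal for Kiefer's $\Phi_p$-criteria. They note that $14$ is not sharp, and their examples need only the factor $4$.

Their proof identifies the Laplacian with a Casimir operator, so it concerns bi-invariant metrics. Optimality of the Haar measure requires only homogeneity, and other invariant metrics arise naturally. In the docking problem of Padhorny et al. (2016), which motivates their work, a predictor in $\mathrm{SO}(3)$ records the orientation of a ligand. Suppose that nearby orientations are compared by the mean square displacement of the atoms. The resulting metric is left-invariant, and it is bi-invariant only if the three moments of inertia coincide. This leads to the question of this paper: *for which invariant metrics does the factor $4$ suffice?*

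The question concerns the frequencies that occur in products of eigenfunctions. For the Casimir operator on a homogeneous space of $G$, Geller and Pesenson (2011, Theorem 6.1) obtain the factor $4\dim G$. On arbitrary compact manifolds, Wyman (2022) shows that the part of a product beyond $(4+\varepsilon)\lambda$ decays rapidly. For analytic metrics the decay is exponential; see Zelditch (2012), Charron and Pagano (2024), and Greilhuber and Speciel (2026). The last authors also characterize analyticity and flatness in terms of such products. The decay estimates hold for all homogeneous metrics alike. Exact optimality requires the high-frequency part to vanish, and to our knowledge the metrics for which this happens have not been characterized.

We have two aims. The first is to show that the factor $4$ is asymptotically sufficient if and only if the Grauert tube of the metric is entire. This means that the whole tangent bundle carries a complex structure in which the complexified geodesics are holomorphic curves. The condition goes back to Guillemin and Stenzel (1991) and Lempert and Szőke (1991), and it implies nonnegative sectional curvature. The second aim is to find the correct factor in examples. For a rigid body with moments of inertia $I_1\ge I_2\ge I_3$, it equals $4$ if $I_1=I_2$, and $4I_1/I_3$ otherwise.

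Section 2 introduces the regression problem and the threshold $\Lambda$. Section 3 contains growth estimates for eigenfunctions on Grauert tubes. The characterization is proved in Section 4, and Section 5 treats examples. Appendix A contains two proofs postponed from Section 3.

## 2. Exact designs for linear regression on homogeneous manifolds

Let $\mathcal X$ be a compact connected Riemannian manifold of dimension $n\geq1$ on which a compact connected Lie group $G$ acts transitively by isometries. The main example is $\mathcal X=G$ with a left-invariant metric. Let $\mu$ be the normalized volume and $\|\cdot\|$ the norm of $L^2(\mu)$.

Let $V_\lambda$ be the complex span of the eigenfunctions of $-\Delta$ with eigenvalue at most $\lambda$. We fix a real orthonormal eigenbasis $\boldsymbol\phi=(\phi_1,\dots,\phi_D)^\top$ of $V_\lambda$, ordered by eigenvalue. Homogeneity gives the addition formula $\sum_j\phi_j^2=D$. The $G$-isotypic components of $L^2(\mu)$ are finite-dimensional and $\Delta$-invariant. Hence $\mathcal A=\bigcup_\lambda V_\lambda$ is the space of $G$-finite functions, which is an algebra.

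We consider the model
$$\mathbf E[Y\mid x]=\boldsymbol\phi^\top(x)\,\mathbf c\tag{2.1}$$
with independent observations of equal variance. A probability measure $\xi$ has information matrix $M(\xi)=\int\boldsymbol\phi\boldsymbol\phi^\top d\xi$. For $0\le\nu\le\lambda$, let $K^\top\mathbf c$ consist of the first $s=\dim V_\nu$ coefficients. If $\operatorname{range}K\subseteq\operatorname{range}M(\xi)$, put
$$C_K(\xi)=(K^\top M(\xi)^-K)^{-1},\qquad \Phi_p(\xi)=\big(s^{-1}\operatorname{tr}C_K(\xi)^p\big)^{1/p},\qquad -\infty\le p<1,$$
with the usual limits at $p=0$ and $p=-\infty$ (Pukelsheim, 2006). A design is *$\Phi_p$-optimal* if it maximizes $\Phi_p$ among all such measures. We identify a finite set with its uniform distribution, and call it an *$L$-design* if it agrees with $\mu$ on $V_L$.

**Definition 2.1.** The threshold $\Lambda(\nu,\lambda)$ is the least $L\ge0$ such that every $L$-design is $\Phi_p$-optimal for $K^\top\mathbf c$ in model (2.1). For the full parameter vector we write $\Lambda(\lambda)=\Lambda(\lambda,\lambda)$.

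Let $V_\nu V_\lambda$ denote the span of the products of elements of $V_\nu$ and $V_\lambda$.

**Proposition 2.2.** *Every $L$-design is $\Phi_p$-optimal for $K^\top\mathbf c$ if and only if $V_\nu V_\lambda\subseteq V_L$. In particular, $\Lambda(\nu,\lambda)$ is finite and independent of $p$.*

*Proof.* Partition $M(\xi)$ according to $K$. Then $C_K=M_{11}-M_{12}M_{22}^-M_{21}$, and $\operatorname{tr}M_{11}=s$ by the addition formula. The inequality between power means gives
$$\Phi_p(\xi)\le s^{-1}\operatorname{tr}C_K\le1.$$
Equality holds throughout exactly when $M_{11}=I_s$ and $M_{12}=0$, which is the case for $\mu$. Thus $\xi$ is optimal if and only if it agrees with $\mu$ on $V_\nu V_\lambda$. This proves sufficiency.

Conversely, let a real $F\in V_\nu V_\lambda$ have a component $h\ne0$ orthogonal to $V_L$. For small $\varepsilon>0$, the probability measure $(1+\varepsilon h)\mu$ has positive density. It agrees with $\mu$ on $V_L$ but not on $F$. By Seymour and Zaslavsky (1984), a probability measure of full support on a compact path-connected space is matched, on finitely many continuous functions, by the average over a finite set. Applying this to $F$ and a basis of $V_L$ gives an $L$-design which is not optimal. $\square$

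## 3. Growth of eigenfunctions on Grauert tubes

For $w\in T\mathcal X$, let $\gamma_w$ be the geodesic with initial velocity $w$. Put
$$u(w)=|w|,\qquad \rho=u^2/2,\qquad \mathcal T_T=\{u<T\}.$$
A complex structure on $\mathcal T_T$ is *adapted* if $s+i\tau\mapsto\tau\gamma'(s)$ is holomorphic on $|\tau|<T$ for every unit speed geodesic $\gamma$. Such a structure is unique and exists for small $T$. The Grauert tube is *entire* if it exists for $T=\infty$.

Write $\mathcal X=G/H$. The complexification $\mathcal X_{\mathbb C}=G_{\mathbb C}/H_{\mathbb C}$ is a smooth affine variety with coordinate ring $\mathcal A$. The metric extends to a $G_{\mathbb C}$-invariant nondegenerate holomorphic bilinear form $\langle\cdot,\cdot\rangle$. Geodesics, gradients, Hessians and $\Delta$ on $\mathcal X_{\mathbb C}$ refer to this form.

Call $T\in(0,\infty]$ *admissible* if all unit speed geodesics extend holomorphically to maps $\{|\operatorname{Im}\zeta|<T\}\to\mathcal X_{\mathbb C}$, and
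$$\Psi(w)=\gamma_w(i)$$
is a local diffeomorphism on $\mathcal T_T$. Small $T$ are admissible. Since $\Psi(\tau\gamma'(s))=\gamma(s+i\tau)$, the complex structure pulled back by $\Psi$ is adapted. The converse part of the next lemma is proved in Appendix A.1.

**Lemma 3.1.** *The Grauert tube is entire if and only if $T=\infty$ is admissible.*

Let $T$ be admissible. For $f\in\mathcal A$ we write $f(w)$ for $f(\Psi(w))$, and put $N_f(\tau)=\max_{u\le\tau}|f|$. By the three lines theorem on complexified geodesics, this maximum is attained on $\{u=\tau\}$, and $\log N_f$ is convex for $f\neq0$.

Let $\theta$ be the canonical one-form on $T\mathcal X$, and put $P(w)=-i\gamma_w'(i)$. A tangent vector to $T\mathcal X$ at $w$ corresponds to a Jacobi field $J$ along $\gamma_w$, and $d\Psi$ maps it to $J(i)$. From $\langle J(\zeta),\gamma_w'(\zeta)\rangle=\langle J(0),w\rangle+\zeta\langle J'(0),w\rangle$ we obtain
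$$\langle P,d\Psi(\cdot)\rangle=d\rho-i\theta,\qquad \langle P,P\rangle=-u^2.\tag{3.1}$$
Hence $\omega=2i\partial\bar\partial\rho$ equals the symplectic form $-d\theta$. It is nondegenerate, and positive along the zero section, so it is a Kähler form on $\mathcal T_T$.

An element $Z$ of the Lie algebra $\mathfrak g$ acts as a Killing field on $\mathcal X$, and as a holomorphic field on $\mathcal X_{\mathbb C}$ and on $\mathcal T_T$. Let $\widetilde Z$ be the lift of $iZ$ to $\mathcal T_T$. For $w\in T_x\mathcal X$, (3.1) gives
$$\langle P(w),Z\rangle=-i\langle w,Z(x)\rangle,\qquad \widetilde Z\rho(w)=\langle w,Z(x)\rangle.\tag{3.2}$$
By transitivity there is a constant $C_0$ such that every unit tangent vector is the value of some $Z\in\mathfrak g$ with $\max_{\mathcal X}|Z|\le C_0$.

It is convenient to index by frequency. Put $U_r=V_{r^2}$ and $\Pi_r=D^{-1}\sum_{j\le D}|\phi_j|^2$, where $D=\dim U_r=O(r^n)$. Then $D\,\Pi_r(w)$ is the maximum of $|f(w)|^2$ over $f\in U_r$ with $\|f\|=1$.

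For small tubes, parts (b) and (c) below are contained in Zelditch (2012). We need them up to the maximal radius and give a direct proof.

**Lemma 3.2.** *Let $T$ be admissible.*

*(a) $|\log\Pi_r|\le2C_0ru$ on $\mathcal T_T$.*

*(b) $|f(w)|\le e^{ru(w)+o(r)}\|f\|$ as $r\to\infty$, uniformly for $f\in U_r$ and $w$ in compact subsets of $\mathcal T_T$.*

*(c) $v_r:=(2r)^{-1}\log\Pi_r$ converges to $u$ in $L^1_{\rm loc}(\mathcal T_T)$.*

*Proof.* (a) If $\max|Z|\le C_0$, then $Z$ acts on $U_r$ with norm at most $C_0r$. Hence $|\widetilde Z\log\Pi_r|\le2C_0r$. At any $w\neq0$, (3.2) lets us choose such a $Z$ with $\widetilde Zu=-1$. For $C>2C_0$, both functions $\pm\log\Pi_r-Cru$ increase strictly in this inward direction. Their maxima on $\{u\le\tau\}$ therefore lie on the zero section, where they vanish.

(b) By the polynomial bound on $D$, it suffices to treat an eigenfunction $f\in U_r$. Fix $0<\tau_0<\tau<\tau_1<T$.

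Suppose that $\log|f|-\chi(u)$ has a local maximum in $\{\tau_0<u<\tau_1\}$, for some smooth function $\chi$, and write $f=e^h$ near that point. By (3.1), $\operatorname{grad}h=\chi'P/u$ there. In a fixed finite holomorphic atlas, the real Hessian of $\operatorname{Re}h$ is bounded above by a constant times $|\chi'|+|\chi''|$. This Hessian changes sign when its argument is multiplied by $i$, so the bound is two-sided. Since $\Delta f/f=\langle\operatorname{grad}h,\operatorname{grad}h\rangle+\Delta h$, we get
$$|\Delta f/f+\chi'^2|\le C_1(|\chi'|+|\chi''|)\tag{3.3}$$
at the maximum, with $C_1$ independent of $f$ and $\chi$.

Take $\chi(t)=(r+k)t-k\log(\tau_1-t)$ with $k=2C_1+1$. Then $y=\chi'-r\ge k$ and $\chi''\le y^2/k$. Inequality (3.3) would give
$$2ry+y^2\le C_1r+2C_1y^2/k,$$
which is false. As $\chi\to\infty$ at $\tau_1$, the maximum over $\{\tau_0\le u<\tau_1\}$ is attained on $\{u=\tau_0\}$. Together with (a), this yields
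$$\log N_f(\tau)\le\log\|f\|+C_0r\tau_0+r(\tau-\tau_0)+O(\log r).$$
Since $\tau_0$ is arbitrary, $N_f(\tau)\le e^{r\tau+o(r)}\|f\|$. Uniformity on compact sets follows from the monotonicity of $N_f$.

(c) Let $m_r(\tau)$ be the Liouville average of $v_r(\tau v)$ over unit vectors $v$. The function $v_r$ is subharmonic on each complexified geodesic, and the geodesic flow preserves Liouville measure. Thus $m_r$ is convex, with $m_r(0)=0$.

The local Weyl law (Hörmander, 1968, Theorem 4.4) gives, for real $s,t$,
$$\frac1D\sum_{j\le D}\phi_j(\gamma_v(s/r))\,\phi_j(\gamma_v(t/r))\longrightarrow\frac1{|B^n|}\int_{B^n}e^{i(s-t)\xi_1}\,d\xi,$$
where $B^n$ is the Euclidean unit ball. By (a), the left side is locally bounded for complex $s,t$, so the convergence extends to $\mathbb C^2$ by Vitali's theorem. At $(s,t)=(iy,-iy)$ it says that $\Pi_r(yv/r)$ tends to the mean $I(y)$ of $e^{-2y\xi_1}$ over $B^n$. Convexity and bounded convergence give
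$$\liminf_{r\to\infty}\frac{m_r(\tau)}{\tau}\ge\lim_{r\to\infty}\frac{m_r(y/r)}{y/r}=\frac{\log I(y)}{2y}.$$
The right side tends to $1$ as $y\to\infty$. By (b), $v_r\le\tau+o(1)$ on $\{u=\tau\}$. Hence $v_r\to u$ in $L^1$ on each level set, and (a) allows us to integrate over the levels. $\square$

On an entire tube, the estimate at a maximum can be made uniform in the radius. The proof uses Jacobi fields and is given in Appendix A.2.

**Lemma 3.3.** *Suppose that the tube is entire. There is a constant $C$ with the following property. If $0\ne f\in\mathcal A$, $0<\kappa\le1$, and $|f|e^{-\kappa\rho}$ attains its maximum at $w$, then $\sigma=\kappa|w|$ satisfies*
$$\left|\frac{\Delta f(w)}{f(w)}+\sigma^2\right|\le C(\sigma+\kappa).$$

This leads to a theorem of Paley–Wiener type. For $0\neq f\in\mathcal A$ define
$$\operatorname{band}(f)=\min\{r:f\in U_r\},\qquad \operatorname{type}(f)=\lim_{\tau\to\infty}\tau^{-1}\log N_f(\tau).$$
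The limit exists by convexity and is finite by Lemma 3.2(a). We give the zero function type $0$.

**Theorem 3.4.** *If the tube is entire, then $|\operatorname{band}(f)-\operatorname{type}(f)|\le C$ for all $0\ne f\in\mathcal A$, with $C$ as in Lemma 3.3.*

*Proof.* Consider the norms $\|f\|_\kappa=\max|f|e^{-\kappa\rho}$. We have
$$\kappa\log\|f\|_\kappa=\max_{\sigma\ge0}\big(\kappa\log N_f(\sigma/\kappa)-\sigma^2/2\big),$$
and the number $\sigma$ of Lemma 3.3 is a maximizer. By convexity all maximizers lie in $[0,\operatorname{type}(f)]$. As $\kappa\to0$, the term $\kappa\log N_f(\sigma/\kappa)$ converges locally uniformly to $\sigma\operatorname{type}(f)$. Therefore
$$\sigma\to\operatorname{type}(f),\qquad 2\kappa\log\|f\|_\kappa\to\operatorname{type}(f)^2.\tag{3.4}$$

If $-\Delta f=r^2f$, Lemma 3.3 and (3.4) give $|r^2-\operatorname{type}(f)^2|\le C\operatorname{type}(f)$. This proves the theorem for eigenfunctions.

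It remains to exclude cancellation between different eigenspaces. We use the fact that the numerical radius controls the operator norm (Bohnenblust and Karlin, 1955), and include the short argument. Fix $R$. Types are bounded on $U_R$. By Lemma 3.3 there is thus $b>0$, independent of $f\in U_R$ and $\kappa\le1$, such that $|\Delta f(w)|\le b|f(w)|$ at a point realizing $\|f\|_\kappa$. Hence
$$\|(z-\Delta)f\|_\kappa\ge(|z|-b)\|f\|_\kappa,\qquad z\in\mathbb C.$$
The formula $\Delta=(2\pi i)^{-1}\oint_{|z|=2b}z(z-\Delta)^{-1}dz$ on $U_R$ now gives $\|\Delta f\|_\kappa\le4b\|f\|_\kappa$. By (3.4), $\operatorname{type}(\Delta f)\le\operatorname{type}(f)$.

The spectral projections on $U_R$ are polynomials in $\Delta$, and the type of a sum is at most the largest type of its terms. So the type of $f$ equals the largest type of its eigenspace components, and the theorem follows. $\square$

## 4. $\Phi_p$-optimality and the factor 4

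**Theorem 4.1.** *Let $\mathcal X$ be a compact connected homogeneous Riemannian manifold.*

*(a) If its Grauert tube is entire, there is a constant $C'$ such that*
$$\big|\sqrt{\Lambda(\nu,\lambda)}-\sqrt\nu-\sqrt\lambda\big|\le C'\qquad\text{for all }0\le\nu\le\lambda.$$
*In particular, $\Lambda(\lambda)=4\lambda+O(\sqrt\lambda)$.*

*(b) If its Grauert tube is not entire, then $\liminf_{\lambda\to\infty}\Lambda(\lambda)/\lambda>4$. That is, for some $\delta>0$ and all large $\lambda$, there is a $(4+\delta)\lambda$-design which is not $\Phi_p$-optimal for $\mathbf c$, for any $p\in[-\infty,1)$.*

*Proof.* (a) Clearly $\operatorname{type}(fg)\le\operatorname{type}(f)+\operatorname{type}(g)$. Theorem 3.4 gives $U_rU_s\subseteq U_{r+s+3C}$, and Proposition 2.2 yields the upper bound.

For the lower bound, fix $f$ of type $t>0$, which exists by Theorem 3.4. Then $f^k$ has type $kt$. For every $r\ge0$, the space $U_r$ therefore contains a power $f^k$, $k\geq0$, with $kt\ge r-C-t$. So $U_rU_s$ contains a power of $f$ whose band is at least $r+s-3C-2t$.

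(b) Suppose that $U_rU_r\subseteq U_R$ with $R=(2+o(1))r$ along a sequence $r\to\infty$. Let $T$ be the supremum of the admissible radii, which is itself admissible. We assume $T<\infty$ and derive a contradiction. By Lemma 3.1 this proves (b).

*Step 1: propagating a bound outwards.* We use the following consequence of the theorem of Boutet de Monvel (1978); see Zelditch (2012, Theorem 7.1). For small $\varepsilon>0$ and every $\varepsilon'<\varepsilon$, the component $F_j$ of $F\in\mathcal A$ with eigenvalue $\lambda_j$ satisfies
$$\|F_j\|\le C_{\varepsilon,\varepsilon'}\,e^{-\varepsilon'\sqrt{\lambda_j}}N_F(\varepsilon).$$
Fix such an $\varepsilon<T$. Apply Lemma 3.2(b) to each of the polynomially many components of $F\in U_R$, and let $\varepsilon'\to\varepsilon$. For fixed $\tau\in(\varepsilon,T)$ we get, uniformly in $F\in U_R$,
$$N_F(\tau)\le e^{R(\tau-\varepsilon)+o(R)}N_F(\varepsilon).\tag{4.1}$$

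*Step 2: a second-derivative bound.* We compare opposite translates, adapting the device used by Bedford and Taylor (1976) for the Monge–Ampère equation on the ball. Fix $Z\in\mathfrak g$, and let $\Theta_t$ be the local flow of $\widetilde Z$, so that $\Psi\circ\Theta_t=\exp(itZ)\Psi$. Since $u$ is smooth near the compact set $\{u=\varepsilon\}$, there is a constant $C_Z$ such that for small $t$
$$u\circ\Theta_t+u\circ\Theta_{-t}\le2\varepsilon+C_Zt^2\qquad\text{on }\{u=\varepsilon\}.\tag{4.2}$$

Let $O$ be a relatively compact open subset of $\{\varepsilon<u<T\}$. Take $t$ so small that (4.2) holds and $\Theta_{\pm t}$ are defined on $O$. For $w\in O$, choose unit vectors $f_\pm\in U_r$ maximizing $|f_\pm(\Theta_{\pm t}w)|$, and set
$$F(z)=f_+(\exp(itZ)z)\,f_-(\exp(-itZ)z).$$
The space $U_r$ is $G_{\mathbb C}$-invariant, so our hypothesis gives $F\in U_R$. By Lemma 3.2(b) and (4.2),
$$\log N_F(\varepsilon)\le r(2\varepsilon+C_Zt^2)+o(r).$$
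Now (4.1), with $R=(2+o(1))r$, yields
$$v_r(\Theta_tw)+v_r(\Theta_{-t}w)\le r^{-1}\log|F(w)|\le2u(w)+C_Zt^2+o(1).$$
By Lemma 3.2(c), a subsequence of $v_r$ converges to $u$ almost everywhere. Hence
$$u\circ\Theta_t+u\circ\Theta_{-t}\le2u+C_Zt^2$$
almost everywhere on $O$, and everywhere on $O$ by continuity. The constant does not depend on $O$. Letting $t\to0$, we obtain $\widetilde Z^2u\le C_Z$ on all of $\{\varepsilon<u<T\}$.

Since $Z\rho=0$, the squared Kähler length of $Z$ is
$$\omega(Z,\widetilde Z)=\widetilde Z^2\rho=u\,\widetilde Z^2u+(\widetilde Zu)^2.$$
The last term is bounded by (3.2). Thus every $Z\in\mathfrak g$ has bounded Kähler length on $\mathcal T_T$.

*Step 3: enlarging the tube.* By Lemma 3.2(a), the generators of $\mathcal A$ are bounded on $\mathcal T_T$. So $\Psi(\mathcal T_T)$ is relatively compact in $\mathcal X_{\mathbb C}$. The fields $Z$ span the complex tangent spaces of $\mathcal X_{\mathbb C}$, uniformly on compact sets. For a fixed Hermitian form $\omega_0$ on $\mathcal X_{\mathbb C}$, Step 2 therefore gives $0<\omega\le C_2\Psi^*\omega_0$. Consequently
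$$\omega^n\le C_2^n\,\Psi^*\omega_0^n\qquad\text{on }\mathcal T_T.\tag{4.3}$$

The same spanning property and (3.2) show that $P$ is bounded. The positions and velocities of all unit speed geodesics thus stay in one compact set for $|\operatorname{Im}\zeta|<T$. By the existence theorem for holomorphic differential equations, the geodesics extend to a common wider strip. In particular, $\Psi$ extends smoothly across $\{u=T\}$.

The form $\omega=-d\theta$ is symplectic on the whole tangent bundle. By continuity, (4.3) shows that $d\Psi$ is invertible on $\{u=T\}$, and hence near it. So some radius larger than $T$ is admissible, a contradiction. $\square$

Lempert and Szőke (1991) proved that a metric with entire tube has nonnegative sectional curvature. This gives an obstruction which can be checked at a single point.

**Corollary 4.2.** *If $\mathcal X$ has a tangent plane of negative sectional curvature, then $\liminf_{\lambda\to\infty}\Lambda(\lambda)/\lambda>4$.*

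**Remark 4.3.** Theorem 4.1 is also a spectral characterization of entire tubes among homogeneous metrics. The tube is entire if and only if, for some constant $C'$, we have $\int f_1f_2f_3\,d\mu=0$ for all eigenfunctions whose frequencies satisfy $r_3>r_1+r_2+C'$. We do not know whether one can then always take $C'=0$.

**Remark 4.4.** The theorem concerns exact optimality. For every homogeneous metric and fixed $\delta>0$, the information matrix of a $(4+\delta)\lambda$-design is within $O(e^{-c\sqrt\lambda})$ of the identity, for some $c>0$. This follows from Greilhuber and Speciel (2026, Theorem 2.1). The geometry decides whether this small error must vanish.

## 5. Examples of thresholds for regression on Lie groups

### 5.1. Stretching a bi-invariant metric

Normal homogeneous metrics have entire tubes (Szőke, 1998), so Theorem 4.1(a) applies to them. They include the bi-invariant metrics, for which the factor $4$ can also be read off from highest weights. Left-invariance alone gives no universal factor.

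**Example 5.1.** *On every nonabelian compact connected Lie group, each number in $[4,\infty)$ is the limit of $\Lambda(\lambda)/\lambda$ for some left-invariant metric.*

Let $\Delta_0$ be the Laplacian of a bi-invariant metric, and let $\alpha$ be the highest root of a simple factor. Let $Y$ be the left-invariant unit field in the direction of $\alpha$. Multiplying the squared length of $Y$ by $t\ge1$ gives the Laplacian
$$\Delta_t=\Delta_0-(1-t^{-1})Y^2.$$
It commutes with $\Delta_0$, and $-t^{-1}\Delta_0\le-\Delta_t\le-\Delta_0$. Theorem 4.1(a) for $\Delta_0$ therefore gives $\Lambda(\lambda)\le(4t+o(1))\lambda$.

In the representation $\pi$ of highest weight $k\alpha$, take vectors $e_\pm$ of weights $\pm k\alpha$. The matrix coefficients $f_\pm(g)=(\pi(g)e_\pm,e_+)$ are eigenfunctions with eigenvalue $k^2|\alpha|^2/t+O(k)$. Their product is nonzero and is annihilated by $Y$. It is a coefficient of the representation generated by $e_+\otimes e_+$, which has highest weight $2k\alpha$. Its eigenvalue is thus $4k^2|\alpha|^2+O(k)$, and $\Lambda(\lambda)/\lambda\to4t$.

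### 5.2. All left-invariant metrics on $\mathrm{SU}(2)$ and $\mathrm{SO}(3)$

For every left-invariant metric on these groups, there are left-invariant fields satisfying $[Y_1,Y_2]=Y_3$ and its cyclic permutations such that
$$\Delta=aY_1^2+bY_2^2+cY_3^2,\qquad 0<a\le b\le c.$$
For a rigid body, $1/a\geq1/b\geq1/c$ are the principal moments of inertia.

**Theorem 5.2.** *On both $\mathrm{SU}(2)$ and $\mathrm{SO}(3)$,*
$$\lim_{\lambda\to\infty}\frac{\Lambda(\lambda)}\lambda=\sup_{\lambda>0}\frac{\Lambda(\lambda)}\lambda=\begin{cases}4,&a=b,\\ 4c/a,&a<b.\end{cases}$$

*Proof.* Let $a=b$. The Wigner functions of spin $\ell$ and $Y_3$-weight $m$ have eigenvalue $a\ell(\ell+1)+(c-a)m^2$. By the Clebsch–Gordan formula, a product of two of them has weight $m+m'$ and spins at most $\ell+\ell'$. Each eigenvalue in the product is therefore at most twice the sum of the two original eigenvalues. So $\Lambda(\lambda)\le4\lambda$, and Theorem 4.1 shows that the limit is $4$.

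Let $a<b$, and put $\Delta_0=\sum_jY_j^2$. This operator commutes with $\Delta$, and $-a\Delta_0\le-\Delta\le-c\Delta_0$. The first case, applied to $\Delta_0$, gives $\Lambda(\lambda)\le4c\lambda/a$.

For the lower bound, realize the representation of integer spin $\ell$ on the space $\mathcal P_\ell$ of homogeneous polynomials of degree $\ell$ on the cone $x_1^2+x_2^2+x_3^2=0$. Fix a nonzero point $x_0$ of the cone. The map $q\mapsto f_q$, with $f_q(g)=q(g^{-1}x_0)$, is injective on each $\mathcal P_\ell$ and is multiplicative. It intertwines $-\Delta$ with an operator $\mathcal L_\ell$ on $\mathcal P_\ell$.

Testing on highest weight vectors for $Y_1$ and $Y_3$ shows that the least eigenvalue of $\mathcal L_\ell$ is at most $a\ell^2+c\ell$, and that the greatest is at least $c\ell^2$. We show that the square of a lowest eigenvector has a component in the highest eigenspace of $\mathcal L_{2\ell}$.

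Restriction to the circle $(i,\cos\vartheta,\sin\vartheta)$ identifies $\mathcal P_\ell$ with the trigonometric polynomials of degree at most $\ell$. Up to signs, the three generators become
$$\partial_\vartheta,\qquad i(\cos\vartheta\,\partial_\vartheta+\ell\sin\vartheta),\qquad i(\sin\vartheta\,\partial_\vartheta-\ell\cos\vartheta).$$
Hence
$$\mathcal L_\ell=-a\,\partial_\vartheta^2+b(\cos\vartheta\,\partial_\vartheta+\ell\sin\vartheta)^2+c(\sin\vartheta\,\partial_\vartheta-\ell\cos\vartheta)^2.$$
The coefficients are real, and the coefficient of $\partial_\vartheta^2$ is at least $b-a>0$.

Let $q$ be a real eigenvector for the least eigenvalue of $\mathcal L_\ell$. The function $F_t=e^{t\mathcal L_{2\ell}}q^2\in\mathcal P_{2\ell}$ solves a uniformly parabolic equation with nonnegative, nonzero initial data. By the strong maximum principle, $F_1>0$.

Let $h\in\mathcal P_{2\ell}$ be a real eigenvector for the greatest eigenvalue $\eta$, scaled so that $|h|\le F_1$. The comparison principle gives $e^{t\eta}|h|\le F_{1+t}$ for all $t\ge0$. Thus $q^2$ has a nonzero component with eigenvalue $\eta\ge4c\ell^2$. Taking $\ell$ maximal with $a\ell^2+c\ell\le\lambda$, we obtain $\Lambda(\lambda)\ge4c\lambda/a-O(\sqrt\lambda)$. $\square$

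For moments of inertia $(4,4,1)$, every $4\lambda$-design is therefore optimal. For moments $(4,4-\varepsilon,1)$ the sharp factor is $16$, however small $\varepsilon>0$ is, and non-optimal $14\lambda$-designs exist for all large $\lambda$.

**Remark 5.3.** Theorems 4.1 and 5.2 show that the tube is entire exactly when $a=b$. This agrees with the classification of Aslam, Burns and Irvine (2018), who used the integrability of the geodesic flow. Metrics with $a<b$ come arbitrarily close to the round metric, so even positive curvature does not guarantee the factor $4$.

## Appendix A. Complexified geodesics

### A.1. Proof of Lemma 3.1

For Lie groups this is contained in Aslam, Burns and Irvine (2018, Sections 2 and 3). We borrow their idea of minimizing over the degeneracy set.

Suppose that the tube is entire. Then $\rho$ is a strictly plurisubharmonic exhaustion, $G$ acts holomorphically, and $w\mapsto-w$ is antiholomorphic (Lempert and Szőke, 1991). In particular, $T\mathcal X$ is Stein. The restrictions of its holomorphic functions to $\mathcal X$ form an algebra which separates points and is closed under conjugation. This algebra is therefore dense in $C(\mathcal X)$. It is also preserved by the isotypic projections, which have finite rank, so it contains $\mathcal A$.

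The holomorphic extensions are unique and respect products. They define an equivariant holomorphic map $\Psi:T\mathcal X\to\mathcal X_{\mathbb C}$ extending the identity. Composition with $s+i\tau\mapsto\tau\gamma'(s)$ extends each geodesic to $\mathbb C$, and $\Psi(w)=\gamma_w(i)$.

Formulas (3.1) and (3.2) remain valid, with $\widetilde Z$ defined by the adapted structure. The critical set of $\Psi$ is a closed, $G$-invariant complex analytic set which misses the zero section. It is therefore invariant under the local flows of all $\widetilde Z$. If it were nonempty, $\rho$ would attain its minimum on it at some $w\ne0$. Then (3.2) would give $\langle w,Z(x)\rangle=0$ for every $Z$, contradicting transitivity. $\square$

### A.2. Proof of Lemma 3.3

Write $f=e^h$ near $w$. By (3.1), $\operatorname{grad}h=\kappa P$ at $w$, so
$$\Delta f/f=-\sigma^2+\Delta h.\tag{A.1}$$
On the compact set $\{u\le1\}$, the argument for (3.3), with $\kappa\rho$ in place of $\chi(u)$, gives $\Delta h=O(\kappa)$. We may thus assume $w=\tau\gamma'(0)$, with $\gamma$ of unit speed and $\tau\ge1$.

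*Step 1: Jacobi matrices.* Choose a parallel orthonormal frame along $\gamma:\mathbb C\to\mathcal X_{\mathbb C}$ which is real on $\mathbb R$. Let $A,B$ be the matrix solutions of the Jacobi equation with
$$A(0)=B'(0)=I,\qquad A'(0)=B(0)=0.$$
For $\operatorname{Im}\zeta>0$, the matrix $B(\zeta)$ is invertible, and $\psi=-B^{-1}A$ satisfies
$$\psi^\top=\psi,\qquad\psi'=B^{-1}B^{-\top},\qquad\operatorname{Im}\psi>0.\tag{A.2}$$

These facts go back to Lempert and Szőke (1991), and we recall the argument. The complex Jacobi fields vanishing at $\zeta$ form a Lagrangian subspace for the Wronskian $W$. Since $\Psi$ is a local diffeomorphism, this subspace contains no nonzero field with real initial data. Hence the Hermitian form $iW(J,\bar J)$ is nondegenerate on it, where $\bar J$ has the conjugate initial data.

Where $B$ is invertible, the subspace consists of the fields $Ap+B\psi(\zeta)p$, and the form equals $2p^\top(\operatorname{Im}\psi)\bar p$. As $\psi=-\zeta^{-1}I+O(\zeta)$, the form is positive for small imaginary $\zeta$. By continuity it is positive on the whole upper half-plane. It vanishes on fields $Bq$, so $B(\zeta)$ has no kernel. The two identities in (A.2), and the symmetry of $B'B^{-1}$, follow from the constancy of the Wronskian.

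*Step 2: the second variation.* Vary $w$ through $\tau v_t$, where $v_t$ need not have unit length. Let $J=Ap+Bq$, with $p,q\in\mathbb R^n$, be the Jacobi field of the variation $\gamma_{v_t}$. The point $z_t=\Psi(\tau v_t)$ has initial velocity $J(i\tau)$, and $P$ has covariant derivative $-i\tau J'(i\tau)$. By (3.1),
$$\frac d{dt}(\operatorname{Re}h-\kappa\rho)=\operatorname{Re}\langle\operatorname{grad}h-\kappa P,\dot z_t\rangle.$$
Write $\operatorname{Hess}h=-i\sigma S$ at $z_0$. Differentiating once more at the maximum gives
$$\operatorname{Im}\langle SJ-J',J\rangle\le0\qquad\text{at }\zeta=i\tau.\tag{A.3}$$

At this point put
$$y=q-\psi p,\qquad Q=B^\top(S-B'B^{-1})B,\qquad\Gamma=(\operatorname{Im}\psi)^{1/2}.$$
Then $J=By$, $J'=B'y-B^{-\top}p$ and $\operatorname{Im}y=-\Gamma^2p$. The vector $y$ ranges over all of $\mathbb C^n$. With $y=\Gamma x$, (A.3) becomes
$$\operatorname{Im}(x^\top\Gamma Q\Gamma x)\le|\operatorname{Im}x|^2\le|x|^2.$$
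Multiplying $x$ by a phase gives $|x^\top\Gamma Q\Gamma x|\le|x|^2$. Since $\Gamma Q\Gamma$ is symmetric, its operator norm is at most $1$.

For $x\neq0$, the function $\zeta\mapsto x^*\Gamma^{-1}\psi(\zeta)\Gamma^{-1}x$ maps the upper half-plane to itself. The Schwarz–Pick lemma bounds its derivative at $i\tau$ by $|x|^2/\tau$. So $\Gamma^{-1}\psi'\Gamma^{-1}$ has operator norm at most $2/\tau$. By (A.2),
$$\left|\operatorname{tr}S-\frac{(\det B)'}{\det B}(i\tau)\right|=|\operatorname{tr}(Q\psi')|\le\frac{2n}\tau.\tag{A.4}$$

*Step 3: the determinant.* Put $\beta(\zeta)=\zeta^{-n}\det B(\zeta)$, the Jacobian of the exponential map along $\gamma$. We claim that
$$|\beta(\zeta)|\le C_3e^{C_3|\zeta|},\tag{A.5}$$
with $C_3$ independent of $\gamma$. By homogeneity we may fix the point $o=\gamma(0)$.

Let $g\in\mathcal A$. Lemma 3.2(a) bounds $g(\gamma_v(\zeta))$ by a constant times $e^{c|\zeta|}$, uniformly over unit vectors $v$. Cauchy's estimate then bounds the homogeneous Taylor polynomial of degree $k$ of $g\circ\exp_o$ by a constant times $(ec/k)^k$ on the real unit sphere. By polarization, the same bound with an extra factor $(2e)^k$ holds on the complex unit sphere. Hence $g\circ\exp_o$ and its partial derivatives are entire functions of exponential type on $\mathbb C^n$.

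Choose generators $g_1,\dots,g_N$ of $\mathcal A$. For each set $I$ of $n$ indices, put
$$q_I=\det\big(\langle\operatorname{grad}g_j,\operatorname{grad}g_k\rangle\big)_{j,k\in I}\in\mathcal A.$$
The generators embed $\mathcal X_{\mathbb C}$, so the $q_I$ have no common zero. By the Nullstellensatz, $\sum_Ia_Iq_I=1$ for some $a_I\in\mathcal A$. Let $d_I$ be the Jacobian determinant of $(g_j\circ\exp_o)_{j\in I}$. The chain rule gives $d_I(\zeta\gamma'(0))^2=q_I(\gamma(\zeta))\beta(\zeta)^2$. Therefore
$$\beta(\zeta)^2=\sum_Ia_I(\gamma(\zeta))\,d_I(\zeta\gamma'(0))^2,$$
which proves (A.5).

The function $\beta$ is real on $\mathbb R$ and satisfies $\beta(0)=1$. By Step 1 and reflection, all its zeros $t_k$ are real. Hadamard's factorization reads
$$\beta(\zeta)=e^{\alpha\zeta}\prod_k(1-\zeta/t_k)e^{\zeta/t_k},\qquad\alpha\in\mathbb R,$$
and shows that $|\beta(i\tau)|\ge1$. On the zero-free disc $|\zeta-i\tau|<\tau$, the real part of $\log(\beta(\zeta)/\beta(i\tau))$ is thus at most a constant times $\tau$. By the Borel–Carathéodory inequality, $\beta'(i\tau)/\beta(i\tau)$ is bounded, uniformly in $\gamma$ and $\tau\ge1$.

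Since $(\det B)'/\det B=n/\zeta+\beta'/\beta$, (A.4) now bounds $\operatorname{tr}S$. Hence $\Delta h=-i\sigma\operatorname{tr}S=O(\sigma)$, and (A.1) completes the proof. $\square$
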